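# Norm Consistency of Kernel SGD without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online least-squares regression in a reproducing kernel Hilbert space recovers its target in the Hilbert norm when the inputs are independent. For inputs that are only stationary and ergodic, existing results need a covariance operator bounded away from zero, which no infinite-dimensional model with a finite second moment has. We remove this requirement. For a bounded kernel and martingale-difference errors of bounded variance, unregularized SGD with steps $cn^{-\beta}$, $1/2<\beta\le1$, converges in norm almost surely along every stationary ergodic input process. For $\beta=1$, a finite second feature moment replaces boundedness. Without noise, constant steps are allowed, and continual regression converges whenever the tasks have finite mean rank. No sublinear moment of the rank can replace this condition. The proofs rest on an operator inequality: under a convex step schedule, propagation through the update products cannot increase the design covariance. As a further consequence, noisy constant-step SGD has an exact Gaussian-process limit that does not depend on the input dynamics.

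## 1 Introduction

Kernel stochastic gradient descent (SGD) fits a function to a stream of observations in one pass. In forecasting, filtering and continual learning, this stream is dependent and its mixing rate is unknown. We ask whether ergodicity alone lets the algorithm recover its target.

Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) with kernel $K$, and let $f^*\in\mathcal H$. The model and the algorithm are

$$
Y_n=f^*(x_n)+Z_n,\qquad f_n=f_{n-1}+\gamma_n\{Y_n-f_{n-1}(x_n)\}K(x_n,\cdot). \tag{1}
$$

There is no regularization, projection or averaging. Our simplest result concerns a bounded continuous kernel and a stationary ergodic input process whose marginal has full support. For martingale-difference errors with bounded conditional variance,

$$
\gamma_n=cn^{-\beta},\quad \tfrac12<\beta\le1
\qquad\Longrightarrow\qquad
\|f_n-f^*\|_{\mathcal H}\to0\quad\text{almost surely}.
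$$

The inputs may depend on past responses, as in nonparametric autoregression.

The difficulty is specific to infinite dimension. Slowly turning features can rotate the error while barely shortening it. The error may therefore leave every finite-dimensional subspace and keep its norm. We show that stationarity prevents this escape when the update operators have finite mean trace, and that the escape can occur otherwise.

**Online kernel regression.** For independent inputs, Ying and Pontil (2008) analyze (1), and Guo and Shi (2019) prove norm convergence of the last iterate with polynomially decaying steps. Berthier et al. (2020) obtain rates without noise. These analyses use independence between the next input and the current iterate. Smale and Zhou (2009) and Roy and Saminger-Platz (2025) treat Markov sampling under quantitative convergence or mixing assumptions. Zhang and Li (2024) allow nonstationary data, using regularization and an excitation condition. We know of no earlier norm-convergence theorem for (1) under ergodicity alone, even with $Z_n=0$.

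**Stochastic approximation with ergodic data.** Györfi (1980) and Walk and Zsidó (1989) derive convergence of linear recursions in Hilbert and Banach spaces from laws of large numbers. They need an invertible mean operator. In fixed finite dimension, Györfi and Walk (1996) and Li and Wu (2026) treat constant steps, the latter obtaining pathwise contraction from a second design moment. A kernel covariance has finite trace, so in infinite dimension its eigenvalues accumulate at zero. Remark D.1 shows that a law of large numbers is then insufficient.

**Products of projections and continual learning.** For finitely many subspaces, products of projections converge weakly in every order (Amemiya and Ando, 1965). Norm convergence holds for periodic and quasi-periodic orders (Halperin, 1962; Sakai, 1995), with extensions by Melo et al. (2022). It can fail for general orders (Paszkiewicz, 2012; Kopecká and Müller, 2014). In our setting a task need never repeat. Kwapień and Mycielski (2001) study the Kaczmarz iteration along deterministic unitary orbits, which they call stationary sequences; see also Jeong et al. (2025). Here stationarity has its probabilistic meaning. Evron et al. (2022, 2025) connect projections to continual regression and bound forgetting under cyclic and random orders.

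**Order of the results.** Theorem 3.1 shows how dependence can destroy norm convergence. Theorem 4.1 proves convergence under a finite mean trace, and Corollaries 4.2 and 4.3 apply it to kernel and continual regression. Theorem 4.4 gives an algorithm-independent form, and Corollary 4.5 gives the Gaussian-process limit. Section 5 states the operator inequality behind these results. The appendices contain all proofs.

## 2 Model and assumptions

Let $\mathcal H$ be a separable real Hilbert space. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\preceq$ for the positive semidefinite (PSD) order. In (1), put

$$
e_n=f_n-f^*,\qquad X_n=K(x_n,\cdot),\qquad A_n=X_n\otimes X_n,\qquad \xi_n=Z_nX_n .
$$

Then $\operatorname{tr}A_n=K(x_n,x_n)$ and

$$
e_n=(I-\gamma_nA_n)e_{n-1}+\gamma_n\xi_n. \tag{2}
$$

We study (2) for general PSD trace-class operators $A_n$ and steps $\gamma_n>0$. This covers mini-batches. It also covers *continual regression*, where task $n$ is a finite set of noiseless examples and the learner moves to the nearest function that fits them. In that case $A_n$ is the orthogonal projection onto the span of the task's features, $\gamma_n=1$ and $\xi_n=0$.

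**Assumption 1 (Design).** The sequence $(A_n)_{n\in\mathbb Z}$ is stationary and ergodic, and $\tau=\mathbb E\operatorname{tr}A_0<\infty$.

Write $H=\mathbb EA_0$, and let $\Pi$ be the orthogonal projection onto $\ker H$. Since $\mathbb E\operatorname{tr}(\Pi A_n\Pi)=0$, we have $A_n^{1/2}\Pi=0$ almost surely. In (1), $\ker H$ consists of the functions that vanish at almost every input.

Call a deterministic positive sequence $(\eta_n)_{n\ge1}$ *admissible* if it is nonincreasing and convex and $\sum_n\eta_n=\infty$. Convexity means that $\eta_n-\eta_{n+1}$ is nonincreasing.

**Assumption 2 (Steps).** For some admissible $(\eta_n)$, almost surely,

$$
0<\liminf_n\frac{\gamma_n}{\eta_n}\le\limsup_n\frac{\gamma_n}{\eta_n}<\infty,
\qquad
\limsup_n\gamma_n\|A_n\|<2 .
$$

The steps and these limits may be random. The first condition holds for $cn^{-\beta}$ with $0\le\beta\le1$. More generally, it holds for every deterministic nonincreasing schedule with $\sum_n\gamma_n=\infty$ and $\inf_n\gamma_{2n}/\gamma_n>0$ (Remark C.1).

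**Assumption 3 (Errors).** For some filtration $(\mathcal F_n)$, the initial error is $\mathcal F_0$-measurable, $(A_n,\gamma_n)$ is $\mathcal F_{n-1}$-measurable, and $\xi_n$ is $\mathcal F_n$-measurable. Almost surely,

$$
\Pi\xi_n=0,\qquad \mathbb E(\xi_n\mid\mathcal F_{n-1})=0,\qquad
\sum_n\gamma_n^2\,\mathbb E(\|\xi_n\|^2\mid\mathcal F_{n-1})<\infty .
$$

In (1), $\mathcal F_{n-1}$ contains the past and the current input, and $\Pi\xi_n=0$ holds automatically.

## 3 Equal task marginals with different limits

We begin with the obstruction. Every task below has finite rank, and the target is identifiable.

**Theorem 3.1 (Dependence can prevent norm convergence).** Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)/t\to0$, and let $0<\epsilon<1$. There are a unit vector $e_0$ and a stationary ergodic sequence of finite-rank orthogonal projections $A_n$, with $\mathbb EA_0$ injective and $\mathbb E\psi(\operatorname{rank}A_0)<\infty$, such that continual regression satisfies

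$$
\mathbb P\Big(e_n\to0\text{ weakly and }\inf_n\|e_n\|\ge1-\epsilon\Big)\ge1-\epsilon .
$$

For independent tasks with the same marginal law, $\|e_n\|\to0$ almost surely.

The construction uses a chain of orthogonal subspaces of growing dimension. At rare times, a run of slowly turning tasks moves the contents of one subspace into a block of the next. The timing ensures that the error moves on before its block is used again. Making the transfers rarer and larger keeps any prescribed sublinear moment of the rank finite. Appendix D gives the details.

## 4 Norm convergence without mixing

A finite first moment rules out this behavior for every stationary ergodic design.

**Theorem 4.1 (Strong consistency).** Under Assumptions 1–3,

$$
\|e_n-\Pi e_0\|\longrightarrow0\qquad\text{almost surely}.
$$

Thus $f_n$ converges to $f^\dagger=f^*+\Pi(f_0-f^*)$. This is the function nearest to $f_0$ among those that agree with $f^*$ at almost every input. For $f_0=0$ it is the minimum-norm regression function.

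**Corollary 4.2 (Kernel regression).** Let $(x_n)$ be stationary and ergodic, with $x_n$ measurable for $\mathcal F_{n-1}$ and $Y_n$ for $\mathcal F_n$. Fix $f_0$ and $c>0$. Then $\|f_n-f^\dagger\|\to0$ almost surely in each of the following cases.

1. *Noisy responses.* In (1), $\gamma_n=cn^{-\beta}$ with $1/2<\beta\le1$, $\mathbb EK(x_0,x_0)^{1/\beta}<\infty$, $\mathbb E(Z_n\mid\mathcal F_{n-1})=0$ and $\mathbb E(Z_n^2\mid\mathcal F_{n-1})\le\sigma^2$.
2. *Noiseless responses.* In (1), $Z_n=0$. Either $\gamma_n=cn^{-\beta}$ with $0<\beta\le1$ and $\mathbb EK(x_0,x_0)^{1/\beta}<\infty$, or $\gamma_n=c$ with $c\sup_xK(x,x)<2$.
3. *Logistic responses.* The kernel is bounded, $Y_n\in\{0,1\}$, and $\mathbb P(Y_n=1\mid\mathcal F_{n-1})=s(f^*(x_n))$ for the logistic function $s$. For some $1/2<\beta\le1$, the update is
$$f_n=f_{n-1}+cn^{-\beta}\{Y_n-s(f_{n-1}(x_n))\}K(x_n,\cdot).$$

For a bounded kernel, norm convergence gives uniform convergence even on a noncompact input space. In case 1 it then follows that $f_{n-1}(x_n)-\mathbb E(Y_n\mid\mathcal F_{n-1})\to0$ almost surely. Without a restriction on the regression function, no forecaster has this property for all ergodic processes; see Györfi et al. (1998).

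**Corollary 4.3 (Continual regression).** If the tasks are stationary and ergodic with finite mean rank, continual regression converges in norm to $f^\dagger$ almost surely. By Theorem 3.1, no sublinear moment of the rank suffices.

The next statement does not refer to an update rule. It applies to any learner that moves along the current features and has square-summable weighted coefficients and residuals.

**Theorem 4.4 (Paths of finite energy converge).** Suppose Assumption 1 holds and $(\eta_n)$ is admissible. On one event of probability one, every sequence $(v_n)_{n\ge k}$, $k\ge0$, satisfying

$$
v_n-v_{n-1}=A_n^{1/2}u_n,\qquad
\sum_{n>k}\Big(\frac{\|u_n\|^2}{\eta_n}+\eta_n\|A_n^{1/2}v_n\|^2\Big)<\infty \tag{3}
$$

converges in norm to $\Pi v_k$.

### 4.1 An exact Gaussian-process limit for constant steps

With noise and a constant step, the iterate keeps fluctuating. Li and Wu (2026) compute its conditional covariance in finite dimension by a telescoping identity. Theorem 4.1 removes the boundary term of that identity in an RKHS.

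**Corollary 4.5.** Suppose $(x_n)$ is stationary and ergodic, $K(x,x)\equiv1$ and $\Pi=0$. Let $f_0$ be fixed, let $\gamma_n=a\in(0,2)$, and let the $Z_n$ be iid $N(0,\sigma^2)$, $\sigma>0$, independent of the inputs. For points $t_1,\dots,t_m$ with nonsingular kernel matrix $\mathbf K$,

$$
\big(f_n(t_i)-f^*(t_i)\big)_{i\le m}\longrightarrow N_m\Big(0,\frac{a\sigma^2}{2-a}\mathbf K\Big)
\qquad\text{in total variation}.
$$

The expected excess risk at a fresh input converges to $a\sigma^2/(2-a)$.

Both limits are exact for each fixed step. Neither involves the temporal law of the inputs.

## 5 Proof mechanism: covariance domination and tapering

We first work with the implicit factors $(I+\eta_nA_n)^{-1}$, which are contractions even for unbounded designs. The main estimate is the following.

**Theorem 5.1 (Covariance domination).** Suppose Assumption 1 holds. Let $(\alpha_n)_{n\ge1}$ be deterministic, nonnegative, nonincreasing and convex, with $\alpha_n=0$ for $n\ge T$. Put

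$$
\Psi=(I+\alpha_{T-1}A_{T-1})^{-1}\cdots(I+\alpha_1A_1)^{-1}.
$$

Then

$$
\mathbb E[\Psi A_1\Psi^*]\preceq H. \tag{4}
$$

**Comparing a schedule with its shift.** We run two recursions backward through the same data, with steps $\alpha_n$ and $\alpha_{n+1}$. A deterministic energy inequality compares their residuals. Stationarity identifies the second run with a time shift of the first. Convexity then turns the comparison into a maximum principle. The energy computation is of the kind used in the $H^\infty$ analysis of least-mean-squares filters (Hassibi et al., 1996).

**Tapering the schedule.** Since $H$ has finite trace, (4) keeps the propagated features close to a fixed finite-dimensional subspace. An admissible schedule never vanishes, so we apply (4) to $\eta_n(1-n/T)_+$. Tapering changes the trajectory, and the resulting error bound loses a logarithm. Because $\sum_T1/(T\log T)$ diverges, the error still tends to zero along a subsequence. A subsequence is enough, since the norm of the trajectory is monotone.

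**Returning to SGD.** The ergodic theorem handles each fixed direction. Together with the preceding step, this gives strong convergence of the implicit products. Every path satisfying (3) is a perturbation of an implicit trajectory with summable energy, and noiseless SGD produces such paths. A supermartingale bound controls the noise.

## 6 Discussion

For well-specified kernel regression, the last SGD iterate is consistent in norm under ergodicity alone. No mixing rate or regularization is needed. For continual regression, a finite mean task rank is the exact moment requirement.

Our theorems give no rates. The sharpness statement concerns constant steps, and decaying steps may tolerate a weaker trace condition. Some regularity of the schedule is necessary: if two coordinate vectors alternate and the steps alternate between $1/n$ and $1/n^2$, one coordinate is never learned. We do not know whether every nonincreasing schedule with divergent sum is sufficient.

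## Appendix A. Covariance domination

**Proof of Theorem 5.1.** Fix $g\in\mathcal H$. Set $y_n=y_n'=g$ for $n\ge T$, and for $n=T-1,\dots,1$ define

$$
y_n=(I+\alpha_nA_n)^{-1}y_{n+1},\qquad y_n'=(I+\alpha_{n+1}A_n)^{-1}y'_{n+1}.
$$

Put $r_n=A_n^{1/2}y_n$, $r_n'=A_n^{1/2}y_n'$ and $\ell_n=\mathbb E\|r_n\|^2\le\tau\|g\|^2$. Since $y_1=\Psi^*g$,

$$
\ell_1=\langle g,\mathbb E[\Psi A_1\Psi^*]g\rangle,\qquad \ell_T=\langle g,Hg\rangle .
$$

The vector $r_n'$ is the same function of $(A_n,A_{n+1},\dots)$ as $r_{n+1}$ is of $(A_{n+1},A_{n+2},\dots)$. Stationarity gives

$$
\mathbb E\|r_n'\|^2=\ell_{n+1}. \tag{5}
$$

Let $d_n=y_n-y_n'$ and $w_n=\alpha_n-\alpha_{n+1}$. Then $d_{n+1}=d_n+A_n^{1/2}(\alpha_nr_n-\alpha_{n+1}r_n')$, so

$$
\begin{aligned}
\|d_{n+1}\|^2-\|d_n\|^2
&\ge2\langle r_n-r_n',\,\alpha_nr_n-\alpha_{n+1}r_n'\rangle\\
&=(\alpha_n+\alpha_{n+1})\|r_n-r_n'\|^2+w_n\big(\|r_n\|^2-\|r_n'\|^2\big).
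\end{aligned}
$$

Sum over $k\le n<T$, use $d_T=0$, and take expectations. By (5),

$$
\sum_{n=k}^{T-1}w_n(\ell_n-\ell_{n+1})\le0 .
$$

Since $w_T=0$, this is equivalent to

$$
w_k\ell_k\le\sum_{n=k+1}^{T}(w_{n-1}-w_n)\ell_n .
$$

The coefficients on the right are nonnegative by convexity, and they sum to $w_k$. If $\alpha_k>0$, then $w_k>0$, because $(w_n)$ is nonincreasing and $\sum_{n\ge k}w_n=\alpha_k$. In that case $\ell_k\le\max_{k<n\le T}\ell_n$. If $\alpha_k=0$, then $y_k=g$ and $\ell_k=\ell_T$. Backward induction gives $\ell_1\le\ell_T$, which is (4). ∎

## Appendix B. Strong convergence of implicit products

Throughout this appendix, Assumption 1 holds and $(\eta_n)$ is admissible. Write

$$
R_n=(I+\eta_nA_n)^{-1},\qquad \Psi_{n,k}=R_n\cdots R_{k+1}.
$$

**Lemma B.1 (One-step perturbation).** For a bounded PSD operator $A$, a number $\alpha>0$, and $d,w\in\mathcal H$,

$$
\|(I+\alpha A)^{-1}(d+A^{1/2}w)\|^2\le\|d\|^2+\frac{\|w\|^2}{2\alpha}.
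$$

The same holds for Hilbert–Schmidt operators $d,w$ in the Hilbert–Schmidt norm.

*Proof.* With $R=(I+\alpha A)^{-1}$, we have $R^2+2\alpha RAR\preceq I$. Hence $(d,z)\mapsto Rd+\sqrt{2\alpha}\,RA^{1/2}z$ is a contraction from $\mathcal H\oplus\mathcal H$ to $\mathcal H$. Take $z=w/\sqrt{2\alpha}$. For operators, sum over an orthonormal basis. ∎

Define $M_0=A_1^{1/2}$ and $M_n=R_nM_{n-1}$. The identity $M_{n-1}=M_n+\eta_nA_nM_n$ gives

$$
\|M_{n-1}\|_{\rm HS}^2\ge\|M_n\|_{\rm HS}^2+2\eta_n\|A_n^{1/2}M_n\|_{\rm HS}^2 .
$$

Consequently

$$
\varepsilon_n:=\eta_n\mathbb E\|A_n^{1/2}M_n\|_{\rm HS}^2
\qquad\text{satisfies}\qquad \sum_{n\ge1}\varepsilon_n\le\tau/2. \tag{6}
$$

**Lemma B.2 (Fixed directions).** If $Hg=hg$ with $h>0$ and $\|g\|=1$, then $\mathbb E\|M_n^*g\|^2\to0$.

*Proof.* Let $\bar M_n=M_n/(1+\|M_0\|_{\rm HS})$, so that $\|\bar M_n\|\le1$. Put

$$
p_n=\mathbb E\|A_n\bar M_n\|,\qquad q_n=h\,\mathbb E\|\bar M_n^*g\| .
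$$

Then $p_n\le\tau$, and Cauchy–Schwarz gives $\eta_np_n^2\le\tau\varepsilon_n$. For each fixed $l\ge1$,

$$
\sum_n\eta_np_{n+l}^2\le\tau\sum_n\varepsilon_{n+l}+\tau^2\sum_n(\eta_n-\eta_{n+l})<\infty. \tag{7}
$$

Fix $m\ge1$ and $B>0$. For $1\le i\le m$, the difference

$$
\bar M_n-\bar M_{n+i}=\sum_{l=1}^i\eta_{n+l}A_{n+l}\bar M_{n+l}
$$

has norm at most $2$. Splitting according to whether $\|A_{n+i}\|\le B$ gives

$$
\|\bar M_n^*A_{n+i}g\|\le\|A_{n+i}\bar M_{n+i}\|
+B\eta_1\sum_{l=1}^m\|A_{n+l}\bar M_{n+l}\|
+2\|A_{n+i}\|\mathbf 1_{\{\|A_{n+i}\|>B\}} .
$$

Average over $i$ and use $hg=Hg$. We obtain $q_n\le(1+B\eta_1)\sum_{l=1}^mp_{n+l}+\delta$, where

$$
\delta=\mathbb E\Big\|Hg-\frac1m\sum_{i=1}^mA_ig\Big\|+2\,\mathbb E\big[\|A_0\|\mathbf 1_{\{\|A_0\|>B\}}\big].
$$

By (7), $b_n=(q_n-\delta)_+$ satisfies $\sum_n\eta_nb_n^2<\infty$. Also $|b_n-b_{n-1}|\le h\tau\eta_n$, so for $n\ge2$,

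$$
|b_n^3-b_{n-1}^3|\le3h\tau\,(\eta_nb_n^2+\eta_{n-1}b_{n-1}^2).
$$

The right side is summable, so $b_n$ converges. Its limit is zero because $\sum_n\eta_n=\infty$.

The mean ergodic theorem and integrability of $\|A_0\|$ make $\delta$ arbitrarily small. Thus $q_n\to0$, and $M_n^*g\to0$ in probability. The bound $\|M_n^*g\|^2\le\operatorname{tr}A_1$ and dominated convergence finish the proof. ∎

**Lemma B.3 (No escape).** For every deterministic orthogonal projection $Q$,

$$
\liminf_n\mathbb E\|QM_n\|_{\rm HS}^2\le\operatorname{tr}(QH).
$$

*Proof.* For $T\ge2$, put $c_n=(1-n/T)_+$ and $\alpha_n=\eta_nc_n$. Then

$$
\alpha_n-\alpha_{n+1}=(\eta_n-\eta_{n+1})c_n+\eta_{n+1}(c_n-c_{n+1}).
$$

Every factor on the right is nonnegative and nonincreasing, so $(\alpha_n)$ is nonincreasing and convex. Define $\widetilde M_0=M_0$ and $\widetilde M_n=(I+\alpha_nA_n)^{-1}\widetilde M_{n-1}$. Theorem 5.1 gives

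$$
\mathbb E\|Q\widetilde M_{T-1}\|_{\rm HS}^2\le\operatorname{tr}(QH). \tag{8}
$$

The difference $D_n=\widetilde M_n-M_n$ satisfies $D_0=0$ and

$$
(I+\alpha_nA_n)D_n=D_{n-1}+(\eta_n-\alpha_n)A_nM_n .
$$

For $n<T$ we have $(\eta_n-\alpha_n)^2/\alpha_n=\eta_nn^2/\{T(T-n)\}$. Lemma B.1 therefore yields

$$
2\,\mathbb E\|D_{T-1}\|_{\rm HS}^2\le\Delta_T:=\sum_{n<T}\frac{n^2\varepsilon_n}{T(T-n)}. \tag{9}
$$

For every $n\ge1$,

$$
\sum_{T>n}\frac{n^2}{T^2(T-n)\log T}
\le\frac1{\log(n+1)}\sum_{j\ge1}\frac{n}{j(n+j)}
=\frac1{\log(n+1)}\sum_{j=1}^n\frac1j\le2 .
$$

By (6), $\sum_{T\ge2}\Delta_T/(T\log T)\le\tau$. Since $\sum_{T\ge2}1/(T\log T)=\infty$, it follows that $\liminf_T\Delta_T=0$. Combine (8) and (9) by the triangle inequality along a subsequence on which $\Delta_T\to0$. ∎

**Proposition B.4.** Almost surely, $\Psi_{n,k}v\to\Pi v$ for all $k\ge0$ and all $v\in\mathcal H$.

*Proof.* Let $(g_i)$ be an orthonormal basis of $(\ker H)^\perp$ consisting of eigenvectors of $H$. Let $Q_J$ project onto the orthogonal complement of $\{g_i:i\le J\}$. Lemmas B.2 and B.3 give

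$$
\liminf_n\mathbb E\|M_n\|_{\rm HS}^2\le\operatorname{tr}(Q_JH).
$$

The right side tends to zero with $J$, because $\operatorname{tr}H<\infty$. Since $\|M_n\|_{\rm HS}$ is nonincreasing, it tends to zero almost surely.

Every shift of $(\eta_n)$ is admissible. Applying this conclusion to each shift shows that, almost surely,

$$
\|\Psi_{n,j-1}A_j\|\to0\qquad\text{for every }j\ge1 .
$$

The identity $I-R_j=\eta_jR_jA_j$ gives $\Psi_{n,j}-\Psi_{n,j-1}=\eta_j\Psi_{n,j-1}A_j$. Hence $\|\Psi_{n,k}-\Psi_{n,k'}\|\to0$ for all fixed $k,k'$. It follows that $\|\Psi_{n,k}A_j\|\to0$ for all $k\ge0$ and $j\ge1$.

By the ergodic theorem, $m^{-1}\sum_{j=1}^mA_jg_i\to Hg_i$ almost surely for every $i$. The ranges of the $A_j$ therefore span a dense subspace of $(\ker H)^\perp$. The contractions $\Psi_{n,k}$ tend to zero on that subspace, and hence on its closure. They fix $\ker H$. ∎

## Appendix C. Finite-energy paths and SGD

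**Proof of Theorem 4.4.** Work on the event where Proposition B.4 holds and $A_n^{1/2}\Pi=0$ for all $n$. Given (3), put $w_n=u_n+\eta_nA_n^{1/2}v_n$. Then

$$
v_n=R_n(v_{n-1}+A_n^{1/2}w_n),\qquad \sum_{n>k}\|w_n\|^2/\eta_n<\infty .
$$

For $n\ge m\ge k$, repeated use of Lemma B.1 gives

$$
\|v_n-\Psi_{n,m}v_m\|^2\le\sum_{j>m}\frac{\|w_j\|^2}{2\eta_j}.
$$

As $n\to\infty$, $\Psi_{n,m}v_m\to\Pi v_m=\Pi v_k$. Now let $m\to\infty$. ∎

**Proof of Theorem 4.1.** Write $\Phi_{n,k}=(I-\gamma_nA_n)\cdots(I-\gamma_{k+1}A_{k+1})$.

*The homogeneous part.* Fix a sample path on which Assumption 2 and the conclusion of Theorem 4.4 hold. For some $\delta>0$ and all large $n$, $\gamma_n\|A_n\|\le2-\delta$. Let $v_n=\Phi_{n,k}v$. For all large $n$,

$$
\|v_n\|^2\le\|v_{n-1}\|^2-\delta\gamma_n\|A_n^{1/2}v_{n-1}\|^2,
\qquad
\|A_n^{1/2}v_n\|\le\|A_n^{1/2}v_{n-1}\| .
$$

The second inequality holds because $I-\gamma_nA_n$ is a contraction commuting with $A_n^{1/2}$. Since $\gamma_n$ and $\eta_n$ are comparable, (3) holds with $u_n=-\gamma_nA_n^{1/2}v_{n-1}$. Thus, almost surely,

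$$
\Phi_{n,k}v\to\Pi v\qquad\text{for all }k\ge0\text{ and }v\in\mathcal H. \tag{10}
$$

*The noise.* Fix $\epsilon>0$ and $k$. Put $U_n=e_n-\Phi_{n,k}e_k$, so that

$$
U_k=0,\qquad U_n=(I-\gamma_nA_n)U_{n-1}+\gamma_n\xi_n .
$$

Let $S_n=\sum_{j=k+1}^n\gamma_j^2\,\mathbb E(\|\xi_j\|^2\mid\mathcal F_{j-1})$. Let $\nu$ be the first $n>k$ at which $\gamma_n\|A_n\|>2$ or $S_n>\epsilon^3$. Then $\{\nu>n\}\in\mathcal F_{n-1}$. The process $\|U_n\|^2+\epsilon^3-S_n$, stopped at $\nu-1$, is a nonnegative supermartingale starting from $\epsilon^3$. The maximal inequality gives

$$
\mathbb P\Big(\sup_{n\ge k}\|U_n\|>\epsilon\Big)\le\epsilon+\mathbb P(\nu<\infty).
$$

Assumptions 2 and 3 imply that $\mathbb P(\nu<\infty)\to0$ as $k\to\infty$. By (10), $\Phi_{n,k}e_k\to\Pi e_k=\Pi e_0$. Hence

$$
\mathbb P\Big(\limsup_n\|e_n-\Pi e_0\|>\epsilon\Big)\le\epsilon .
$$

Let $\epsilon\downarrow0$. ∎

**Remark C.1 (Nonconvex schedules).** Let $(\gamma_n)$ be deterministic and nonincreasing, with limit $\gamma_\infty$. The sequence

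$$
\eta_n=\gamma_\infty+\sum_{j\ge1}(\gamma_j-\gamma_{j+1})\Big(1-\frac n{j+1}\Big)_+
$$

is nonincreasing and convex, and $\gamma_{2n}/2\le\eta_n\le\gamma_n$. This proves the claim following Assumption 2.

**Proof of Corollaries 4.2 and 4.3.** If $\mathbb EK(x_0,x_0)^{1/\beta}<\infty$, Borel–Cantelli gives $n^{-\beta}\|A_n\|\to0$ almost surely. In case 1, the series in Assumption 3 has expectation at most $\sigma^2\tau\sum_n\gamma_n^2<\infty$. Theorem 4.1 now gives cases 1 and 2. It also gives Corollary 4.3, where $\|A_n\|\le1$ and $\operatorname{tr}A_n=\operatorname{rank}A_n$.

In case 3, put $\eta_n=cn^{-\beta}$ and

$$
\kappa_n=\int_0^1s'\big(f^*(x_n)+t\,e_{n-1}(x_n)\big)\,dt\in(0,1/4].
$$

Then (2) holds with $\gamma_n=\eta_n\kappa_n$ and $\gamma_n\xi_n=\eta_n\{Y_n-s(f^*(x_n))\}X_n$. Assumption 3 is satisfied. For all $n$ beyond a deterministic index,

$$
\mathbb E(\|e_n\|^2\mid\mathcal F_{n-1})\le\|e_{n-1}\|^2+\eta_n^2\sup_xK(x,x).
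$$

Supermartingale convergence shows that $\|e_n\|$ is almost surely bounded. Since the kernel is bounded, $\inf_n\kappa_n>0$ almost surely. Assumption 2 follows, and Theorem 4.1 applies. ∎

**Proof of Corollary 4.5.** Here $A_j^2=A_j$, so $I-(I-aA_j)^2=a(2-a)A_j$. Conditional on the inputs, $e_n$ is Gaussian with mean $\Phi_{n,0}e_0$. Telescoping as in Li and Wu (2026), its covariance is

$$
a^2\sigma^2\sum_{j=1}^n\Phi_{n,j}A_j\Phi_{n,j}^*
=\frac{a\sigma^2}{2-a}\big(I-\Phi_{n,0}\Phi_{n,0}^*\big). \tag{11}
$$

The mean tends to zero by (10). By stationarity, $\Phi_{n,0}^*$ has the law of $(I-aA_{-n})\cdots(I-aA_{-1})$. The reversed design is also stationary and ergodic, so (10) gives $\Phi_{n,0}^*g\to0$ in probability for each $g$.

Take $g=K(t_i,\cdot)$. The conditional mean and covariance of the evaluation vector converge in probability to those of the stated nonsingular Gaussian law. The conditional total-variation distance therefore tends to zero in probability. Bounded convergence gives the unconditional statement.

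The expected excess risk is $\mathbb E\langle e_n,He_n\rangle$. Expand it in an eigenbasis of $H$ and use (11). Since $\operatorname{tr}H=1$, dominated convergence gives the limit $a\sigma^2/(2-a)$. ∎

## Appendix D. The counterexample

Transporting a vector by many small rotations is a classical device; see Paszkiewicz (2012), Kopecká and Müller (2014) and Evron et al. (2022). We arrange such rotations into a stationary sequence with controlled ranks.

**Proof of Theorem 3.1.** *Parameters.* Choose integers $L_k\ge2$ with $\sum_{k\ge1}\pi^2/(8L_k)\le\epsilon$. Since $\psi(t)=o(t)$, we can choose positive integers $N_k$, each a proper divisor of the next, such that

$$
N_k\ge L_k+L_{k+1},\qquad \frac{L_k\{1+\psi(2N_k)\}}{N_k}\le\epsilon2^{-k}. \tag{12}
$$

Let $\mathcal H=\bigoplus_{k\ge1}V_k$ with $\dim V_k=N_k$. Split $V_{k+1}$ into orthogonal blocks $J_{k,b}V_k$, $0\le b<N_{k+1}/N_k$, where each $J_{k,b}$ is an isometry.

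*The tasks.* Let $\omega=(\omega_k)$ be a random compatible sequence of residues: $\omega_k$ is uniform modulo $N_k$, and $\omega_{k+1}\equiv\omega_k\pmod{N_k}$. Adding one to every coordinate preserves this law. It is ergodic because it acts as a single cycle on each finite quotient.

Put $o_k=0$ for odd $k$ and $o_k=-L_k$ for even $k$. Say that level $k$ is *active* at time $n$, with position $l\in\{1,\dots,L_k\}$ and block $b$, if

$$
n+\omega_{k+1}\equiv o_k+l+bN_k\pmod{N_{k+1}} .
$$

Call the $L_k$ consecutive times with positions $1,\dots,L_k$ a *transfer*. Transfers at level $k$ start every $N_k$ steps and use the blocks cyclically. An active level contributes the subspace

$$
\{-\sin\theta_l\,v+\cos\theta_l\,J_{k,b}v:\ v\in V_k\},\qquad \theta_l=\frac{\pi l}{2L_k}.
$$

For two adjacent levels $k$ and $k+1$, reduce the activity conditions modulo $N_k$. One set of residues lies immediately after zero, and the other ends at zero. By (12) these sets are disjoint, so adjacent levels are never active together. The contribution of level $k$ lies in $V_k\oplus V_{k+1}$, so simultaneous contributions are orthogonal. Let $A_n$ project onto their sum. The sequence $(A_n)$ is stationary and ergodic.

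Level $k$ is active with probability $L_k/N_k$. By Borel–Cantelli, only finitely many levels are active at any time. If $k$ is the highest one, the rank is at most $2N_k$. Thus (12) gives $\mathbb E\psi(\operatorname{rank}A_0)\le\psi(0)+\epsilon$. At position $L_k$, level $k$ contributes all of $V_k$. This happens with positive probability for every $k$, so $H=\mathbb EA_0$ is injective.

*The dependent trajectory.* Take a unit vector $e_0\in V_1$. With probability at least $1-\epsilon$, level 1 is inactive at time 1. On this event the error is unchanged until a complete level-1 transfer begins.

Suppose the error is $v\in V_k$ when a level-$k$ transfer to block $b$ begins. During this transfer, no other level acts on $V_k\oplus V_{k+1}$. After $l$ steps, the error is

$$
\cos^l\!\Big(\frac\pi{2L_k}\Big)\,\big(\cos\theta_l\,v+\sin\theta_l\,J_{k,b}v\big).
$$

It ends in $J_{k,b}V_k$, and its norm has been multiplied by $\cos^{L_k}(\pi/(2L_k))\ge1-\pi^2/(8L_k)$.

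Level-$k$ transfers to other blocks do not affect this vector. Block $b$ is used once every $N_{k+1}$ steps. Level-$(k+1)$ transfers have the same period and never overlap level-$k$ transfers. Hence a complete level-$(k+1)$ transfer occurs before block $b$ is used again, and the error is unchanged until that transfer begins.

By induction, the error passes through $V_1,V_2,\dots$ in turn. It tends weakly to zero, and its norm stays at least $\prod_k\{1-\pi^2/(8L_k)\}\ge1-\epsilon$.

*The independent trajectory.* For iid tasks, the vectors $\zeta_j=(H-A_j)e_{j-1}$ are martingale differences, and

$$
\sum_j\mathbb E\|\zeta_j\|^2\le\sum_j\mathbb E\|A_je_{j-1}\|^2\le\|e_0\|^2 .
$$

Since $e_j=(I-H)e_{j-1}+\zeta_j$,

$$
\mathbb E\|e_n\|^2=\|(I-H)^ne_0\|^2+\sum_{j=1}^n\mathbb E\|(I-H)^{n-j}\zeta_j\|^2 .
$$

The operator $H$ is injective and $0\preceq H\preceq I$, so $(I-H)^n\to0$ strongly. Dominated convergence gives $\mathbb E\|e_n\|^2\to0$. Monotonicity of $\|e_n\|$ gives almost sure convergence. ∎

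**Remark D.1 (A law of large numbers is insufficient).** Take an orthonormal basis $(g_k)$, unit steps and $e_0=g_1$. At stage $k$, use $L_k$ rank-one tasks to transfer $g_k$ to $g_{k+1}$ as above. Then repeat many times a cycle of the features $g_1,\dots,g_k$, in which $g_j$ has frequency proportional to $2^{-j}$. These repetitions leave the error unchanged. If their number grows fast enough, $n^{-1}\sum_{i\le n}A_i$ converges in trace norm to the injective operator $\sum_j2^{-j}g_j\otimes g_j$. Nevertheless $\inf_n\|e_n\|\ge1-\epsilon$. So Theorem 4.1 needs more from stationarity than convergence of the empirical covariance.
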